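# Identification of Behaviors through Finite Windows: A Factor Theorem for Noisy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks which processes can be read off a stochastic dynamical system *exactly*, by an observer who sees a sliding window of bounded length and may use independent noise. The system is a stationary Markov chain whose $k$-step density is bounded above and away from zero for some $k$, or a mixing process with a finite-dimensional linear representation. The process to be read off is a Markov chain whose one-step density is so bounded, or the output of a mixing finite generator in which every transition can emit every symbol. I prove that an observer exists if and only if the two transition operators satisfy a linear identity, free of positivity conditions. For finite-state targets, the identity says that the Jordan blocks of the nonzero eigenvalues fit into those of the system. Two consequences concern chains whose one-step densities are bounded above and away from zero. On an atomless phase space, a probabilistic phase generator describes the exact itinerary of some finite partition of trajectory segments if and only if it has a self-loop and meets the spectral condition. And two reversible chains admit the same observations if and only if they have the same nonzero eigenvalues, counted with multiplicity.

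**Zusammenfassung:** Untersucht wird, welche Prozesse sich mit einem endlichen Fenster und unabhängigem Rauschen exakt aus einem stochastischen System ablesen lassen. Für die oben genannten Klassen wird ein notwendiges und hinreichendes lineares Kriterium bewiesen. Für Zielprozesse mit endlich vielen Zuständen und für Paare reversibler Ketten ist es rein spektral.

## 1 Introduction

An autonomous agent can be regarded as a continuous, stochastic dynamical system. Jaeger [9] proposed to analyze such a system by turning its trajectory into a symbol sequence and describing that sequence by a finite probabilistic automaton, the *phase generator*. His symbols are attached to pairs of states, so that they register direction, and he suggests going on to curvature and higher orders. In general, then, a symbol is a function of a bounded segment of the trajectory.

Jaeger also points out that an analyst does not know the right observables in advance, and he asks for behavior models that depend little on their choice. The phase generator is a normal form once the symbols are fixed. It does not tell us what happens when they change. As the observer ranges over all rules with a bounded window, which models come out? Which features of a model belong to the agent, and which can the observer produce at will?

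One constraint is easy to see. Two distant windows communicate only through the agent, so the relaxation rates of an exact model must be relaxation rates of the agent. In the present article I show that, for broad classes of noisy systems, the linear identity behind this remark is the only constraint. Let $P$ and $Q$ be the transition operators of the agent and of the desired model. Under the assumptions of Definition 3.2, an observer with a finite window and a noise source exists exactly when
$$Q^{n+\ell}=RP^nS\qquad(n\ge 0)$$
for some $\ell$ and some bounded kernels $R,S$ of arbitrary sign. Thus an identity that concerns only correlations across one gap suffices to reproduce the entire law of the model.

The model need not be finite. For example, sampled Brownian motion on the unit sphere $S^2$ can be read off sampled Brownian motion on the flat torus $(\mathbb R/2\pi\mathbb Z)^4$. It cannot be read off the corresponding three-dimensional torus.

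The article proceeds as follows. Section 2 reviews earlier approaches. Section 3 states the theorem, proves necessity, and translates the criterion into spectral terms. Section 4 constructs the observer. Section 5 treats phase generators with forbidden transitions, removes the observer's noise for finite-state models, and classifies reversible systems. Section 6 concludes.

## 2 Reading one process off another

There are two main routes to the question of when one process is a function of another.

The first allows unbounded windows. By Sinai's factor theorem [17] and the theorem of Friedman and Ornstein [7], a mixing finite Markov chain is a factor of every ergodic process of at least the same entropy. Keane and Smorodinsky [11] obtained codes between Markov chains whose windows are finite but random. These results are complete, but they cannot separate agents. A noisy system on a continuum has infinite entropy, so it contains every mixing finite-state model.

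The second route keeps the window bounded, and here linear algebra appears. Williams [19] described conjugacy of shifts of finite type through factorizations $A=RS$, $B=SR$ of nonnegative matrices. Conjugacy of mixing shifts has recently been shown to be decidable [2]. Kitchens [12] proved that, for equal-entropy factor maps between irreducible shifts of finite type, the nonzero Jordan blocks of the factor fit into those of the original. These results concern sets of sequences. For probabilities, the closest work I know is that of Kim and Roush, developed in [3]. It provides chains of nonnegative real factorizations for matrices with a single nonzero eigenvalue, and along paths of positive shift equivalent matrices. Each factorization gives a randomized finite-window code in both directions (see Section 5.1). Such moves concern finite matrices, and they never discard a nonzero eigenvalue.

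For an independent source, bounded-window functions are called *block factors*. Their study shows that exactness is delicate [1]. Burton, Goulet and Meester [5] found a one-dependent hidden Markov process that is not a block factor, although every finitely dependent process has a code with random windows [18]. Hence a spectral condition cannot suffice for all hidden Markov processes. Another obstruction comes from Ramsey's theorem, and I shall use it in the following form [8, Proposition 2]:

**(R)** If $Y$ is a finite-valued block factor of an i.i.d. sequence, then $\Pr(Y_0=Y_1)>0$.

Finally, spectra are widely used to build finite models. Markov state models approximate the leading eigenvalues of a continuous system, but their symbol sequences are generally not Markov [15]. An intertwining by a positive kernel gives an exact coupling of two Markov processes [16], but the coupling is recursive and has no bounded window. The theorem below combines an exact law, a bounded window, and a necessary and sufficient condition.

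## 3 Observations and what they preserve

### 3.1 Sources, targets, and the main theorem

All state spaces are standard Borel, all processes are stationary and indexed by $\mathbb Z$, and null sets are ignored.

**Definition 3.1** A process $Y$ is an *observation* of $X$, written $Y\preceq X$, if it has the law of
$$\big(g(X_{i-r},\dots,X_{i+r},U_{i-r},\dots,U_{i+r})\big)_{i\in\mathbb Z}$$
for some $r<\infty$ and measurable $g$. Here the $U_i$ are i.i.d. uniform and independent of $X$.

Any further independent i.i.d. noise can be packed into $U$. In particular, $\preceq$ is transitive.

A *kernel* is a bounded measurable real function of two variables, and $\|\cdot\|$ is the supremum norm. Kernels are multiplied by integrating over the middle variable. For a Markov chain on $E$, integrals and densities refer to the stationary law $\mu$, and $P$ is the transition operator on $L^2(\mu)$. The chain is *regular* if $P$ has a kernel bounded away from zero. Examples are positive stochastic matrices, and smooth elliptic diffusions on closed connected manifolds, sampled at a fixed time step.

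A process on a finite alphabet is *finite-dimensional* if its word probabilities have the form $\Pr(u)=\mu\tau_u\mathbf 1$. Here $\mu$ is a row, $\mathbf 1$ is a column, and $\tau_u=\tau_{a_1}\cdots\tau_{a_n}$ for $u=a_1\dots a_n$, with real matrices $\tau_a$. These are the observable operator models of [10]; see [4] for their history. In a representation of minimal dimension, the rows $\mu\tau_u$ span all rows and the columns $\tau_v\mathbf 1$ span all columns. The *operator* of the process is $P=\sum_a\tau_a$ in such a representation. It is unique up to similarity, and $\mu P=\mu$, $P\mathbf 1=\mathbf 1$. In this case kernel variables range over the matrix indices, and integrals are sums.

In both cases I write $\Pi=\mathbf 1\mu$. For a Markov chain this is the constant kernel $1$.

**Definition 3.2** A *source* is one of the following:

- **(M)** a Markov chain for which some $P^k$ has a kernel bounded away from zero;
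- **(F)** a finite-dimensional process with $P^n\to\Pi$.

A *target* is one of the following:

- **(M)** a regular Markov chain;
- **(F)** the output of a *noisy generator*. This is a finite family of nonnegative matrices $\tau_a$ whose sum $H$ is primitive and stochastic, and each of which has the same support as $H$.

Every source satisfies $\|P^n-\Pi\|\to0$; in case (M) this follows from Doeblin's theorem. A noisy generator arises from any mixing finite generator when each symbol is replaced by a random one with some small probability.

I denote the operator of the source by $P$ and that of the target by $Q$. In case (F), $Q$ comes from the minimal representation and may be smaller than $H$. Both operators have a compact power. Their nonzero spectra therefore consist of isolated eigenvalues with finite-dimensional generalized eigenspaces.

**Definition 3.3** $Q$ is a *delayed compression* of $P$ if there are kernels $R,S$ and $\ell\ge1$ with
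$$Q^{n+\ell}=RP^nS\qquad\text{for all }n\ge0.\tag{1}$$
$Q$ *fits into* $P$ if, for every $\lambda\ne0$ and $j\ge1$, $Q$ has at most as many Jordan blocks for $\lambda$ of size $\ge j$ as $P$ has.

**Theorem 3.4** Let $X$ be a source and $Y$ a target. Then $Y\preceq X$ if and only if $Q$ is a delayed compression of $P$.

**Proof of "only if"** There are uniformly bounded functions $\alpha_z,\beta_{z'}$ of a fixed finite set of coordinates of $Y$ such that, for large $n$,
$$Q^n(z,z')=\mathbb E\big[\alpha_z\cdot(\beta_{z'}\text{ shifted by }n)\big].$$
For a target (M) with kernel $q$, take $\alpha_z=q(z,Y_1)$ and $\beta_{z'}=q(Y_{-1},z')$. For a target (F), take linear combinations of indicators of words ending at time $-1$, respectively beginning at time $0$, that represent the unit rows and columns. They exist by minimality.

If $Y\preceq X$, these are functions of finite windows of $(X,U)$. For large $n$ the windows are disjoint, so $U$ can be averaged out of each separately. For a source (M), condition on the last state of the first window and the first state of the second. For a source (F), sum over the words in the two windows. Either way, $Q^n=RP^{n-n_0}S$ for all large $n$, with kernels $R,S$. Absorbing a power of $P$ into $R$ gives (1). □

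The converse occupies Section 4.

### 3.2 The spectral form of the criterion

**Proposition 3.5** If $Q$ is a delayed compression of $P$, then $Q$ fits into $P$. The converse holds if $Q$ is a finite matrix, and also if source and target are reversible Markov chains.

**Proof** By (1), $Q^\ell(\zeta-Q)^{-1}=R(\zeta-P)^{-1}S$ for large $|\zeta|$. By analytic continuation this holds off the two spectra. Multiply by $\zeta^n$ and integrate around $\lambda\neq0$. With $E_\lambda$ denoting spectral projections, we get
$$Q^{n+\ell}E^Q_\lambda=RP^nE^P_\lambda S .$$
The ranges of the operators $P^nE_\lambda^PS$ span a $P$-invariant subspace. On this subspace $RP=QR$, and $R$ maps it onto the range of $E^Q_\lambda$. The number of Jordan blocks of size $\ge j$ cannot increase on passing to an invariant subspace or a quotient. So $Q$ fits into $P$.

Suppose that a finite matrix $Q$ fits into $P$. Then there is a real linear injection $J$, defined on the invertible part of $Q$, with $PJ=JQ$. Its range consists of bounded functions, because a power of $P$ is a kernel. Let $J'$ be a kernel that is a left inverse of $J$, and let $E_*$ project onto the invertible part of $Q$ along the nilpotent part. For large $\ell$, the kernels $R=Q^\ell J'$ and $S=JE_*$ satisfy (1).

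In the reversible case both operators are self-adjoint. Matching orthonormal eigenfunctions gives a partial isometry $J$ with $PJ=JQ$ and $J^*JQ=Q$. By the Cauchy–Schwarz inequality, $R=QJ^*P^k$ and $S=P^kJQ$ are kernels. They satisfy $RP^nS=Q^{n+2k+2}$. □

In particular, the outputs of two noisy generators are observations of each other exactly when their operators have the same Jordan blocks for nonzero eigenvalues.

## 4 Constructing an observer

The construction has three stages. In the first, states of the target are drawn at well-separated times, called *anchors*, with exactly the right joint law. If anchors could be placed with bounded gaps, it would remain only to fill the gaps. But (R) rules out a finite-window placement by noise that is both separated and boundedly spaced, because the time since the last anchor would never repeat at adjacent sites.

The second stage therefore tolerates rare long gaps and corrects their effect by weights. The third stage removes the weights. I treat targets (M) first and add the changes for targets (F) in Section 4.4.

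### 4.1 Anchors

*Step* $i$ of the source is the pair $(X_i,X_{i+1})$ in case (M) and the symbol $X_i$ in case (F). To a function $g$ of $n$ consecutive steps I attach a kernel $[g]$. In case (M), $n\ge k$ and $g$ will depend only on the two end states; put $[g](x,x')=g(x,x')P^n(x,x')$. In case (F), put $[g]=\sum_{|u|=n}g(u)\tau_u$. Thus $[1]=P^n$. For functions on successive disjoint stretches, with $n_j$ steps between them,
$$\mathbb E[g_1\cdots g_h]=\mu[g_1]P^{n_1}[g_2]\cdots P^{n_{h-1}}[g_h]\mathbf 1.\tag{2}$$

**Lemma 4.1** There are $k$ and $C_0$ such that, for every $n\ge k$, there is a linear map $N\mapsto g_N$ from kernels to functions of $n$ steps with $[g_N]=N$ and $\|g_N\|\le C_0\|N\|$.

**Proof** In case (M), divide $N$ pointwise by $P^n$. In case (F), choose words $u_i,v_j$ such that the $\mu\tau_{u_i}$ and the $\tau_{v_j}\mathbf 1$ are bases. The indicator that the stretch begins with $v_j$ and ends with $u_i$ has the kernel
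$$\tau_{v_j}P^{\,n-|u_i|-|v_j|}\tau_{u_i}\longrightarrow(\tau_{v_j}\mathbf 1)(\mu\tau_{u_i}).$$
The limits form a basis of all matrices. For large $n$ these kernels therefore form a basis too, with uniformly bounded coordinate maps. □

The next statement does not require $Q$ to be positive.

**Proposition 4.2** Let $Q$ be a kernel on a probability space $(F,\nu)$ with $Q\Pi=\Pi Q=\Pi$ and $\|Q^n-\Pi\|\to0$, and suppose (1) holds. For every sufficiently large $d$ there are functions $a_t(z)$ and $\kappa_t$ of the steps $[t,t+d)$ of $X$, given by the same rule for all $t$, with these properties:

1. $\frac12\le a_t\le2$ and $\int a_t\,d\nu=1$, and $\kappa_t$ is bounded.
2. If $t_1<\dots<t_h$ are at least $d$ apart and $J\subseteq\{1,\dots,h-1\}$, then
$$\mathbb E\Big[\prod_{j\le h}a_{t_j}(z_j)\prod_{j\in J}\kappa_{t_j}\Big]=\prod_{j<h,\ j\notin J}Q^{t_{j+1}-t_j}(z_j,z_{j+1}).\tag{3}$$

Thus $a_t$ is a density from which to draw a state, and the weight $\kappa_t$ cuts the dependence on the next anchor.

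**Proof** Put $K=P-\Pi$ and $L=Q-\Pi$. Letting $n\to\infty$ in (1) gives $R\Pi S=\Pi$. Hence $RK^nS=L^{n+\ell}$ for $n\ge1$. For large $b$, put
$$m=\ell+2+2b,\qquad \rho=LRK^b,\qquad \sigma=K^bSL,\qquad D=K^m-\sigma\rho .$$
These three kernels are annihilated by $\Pi$ on both sides, and they tend to zero as $b\to\infty$. Moreover,
$$\rho P^n\sigma=L^{n+m}\qquad(n\ge0).\tag{4}$$
With the rows $\rho_z=\rho(z,\cdot)$ and columns $\sigma_z=\sigma(\cdot,z)$, define
$$\theta_z=(\mathbf 1+\sigma_z)(\mu+\rho_z)+D .$$
Then $\int\theta_z\,d\nu(z)=\Pi+\sigma\rho+D=P^m$. Fix $b$ so large that $m\geq k$ and $\|\theta_z-P^m\|\le1/(2C_0)$ for all $z$. Using Lemma 4.1, put
$$a_t(z)=1+g_{\theta_z-P^m}\ \text{ on }[t,t+m),\qquad \kappa_t=g_\Pi\ \text{ on }[t+m,t+m+k).$$
For $d\ge m+k$, property 1 follows.

Let $J=\emptyset$ and $n_j=t_{j+1}-t_j-m$. By (2), the left side of (3) is $\mu\theta_{z_1}P^{n_1}\cdots\theta_{z_h}\mathbf 1$. Expand each $\theta$ into its two summands. A term with $D$ in the first or last position vanishes. Any other term involving $D$ has a scalar factor
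$$\rho_zP^{n}DP^{n'}D\cdots DP^{n''}\sigma_{z'} .$$
Substitute $D=K^m-\sigma\rho$ at each occurrence. By (4), all resulting terms equal the same entry of the same power of $L$, up to sign. Half of them carry each sign, so this factor vanishes as well. The one remaining term is
$$\prod_j(1+\rho_{z_j}P^{n_j}\sigma_{z_{j+1}})=\prod_jQ^{n_j+m}(z_j,z_{j+1}).$$

For $j\in J$, the factor $P^{n_j}$ is replaced by $\Pi P^{n_j-k}=\mathbf 1\mu$. This splits the product into pieces of the kind just computed. □

### 4.2 An exact code with weights

Fix a probability measure $\gamma$ on the output space. Call a bounded function $f$ *centered* if $\gamma(f)=0$. The law of $Y$ is determined by the moments $\mathbb E\prod_{i\in A}f_i(Y_i)$, for finite $A\subset\mathbb Z$ and centered $f_i$. I first reproduce these moments with weights that are allowed to depend on $A$.

**Definition 4.3** Let $U$ be i.i.d. uniform and independent of $X$. Let $V$ be produced from $(X,U)$ by a finite-window rule with further independent noise. A quantity indexed by $i$ is *local* if it depends only on $(X,U,V)$ in $[i-r,i+r]$, by the same rule for all $i$. A *weighted code* for $Y$, with range $r\geq 1$ and constants $M\ge2$ and $0<\eta\le1$, consists of such a $V$ and the following data.

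1. Local probability measures $e_i\ge\eta\gamma$, depending on $V$ only.
2. Local events $B_i$, depending on $U$ only.
3. Local weights $W_i^A$, for $i\in A$, which depend on $A$ only through the pattern $(A-i)\cap[-r,r]$. They satisfy $|W^A_i|\le M$, and $W_i^A=1$ outside $B_i$. For centered $f_i$,
$$\mathbb E\prod_{i\in A}f_i(Y_i)=\mathbb E\prod_{i\in A}W_i^A\,e_i(f_i).\tag{5}$$
4. Local functions $\varphi_i>0$ whose product over at most $5r$ consecutive sites lies in $[M^{-r},M^r]$. If $u,u'$ differ at finitely many sites, the law of $V$ given $(X,U=u')$ has density $\prod_i\varphi_i(X,u',V)/\varphi_i(X,u,V)$ with respect to its law given $(X,U=u)$.

**Proposition 4.4** Let $X$ be a source and $Y$ a target satisfying (1). Then $Y$ has weighted codes of arbitrarily large range $r$, with $M$ and $\eta$ independent of $r$, such that $\Pr(B_0)^{1/r}\to0$.

**Proof for targets (M)** Let $q$ be the kernel of $Y$ on $(F,\nu)$, and take $\gamma=\nu$.

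*Step 1: $Y$ is a noisy reading of a copy of itself.* Choose $0<\beta<\inf q$ and put $q'=(q-\beta)/(1-\beta)$. Run an alternating chain $\dots,Z_i,Y_i,Z_{i+1},\dots$ Here $Y_i$ has law $(1-\beta)\delta_{Z_i}+\beta\nu$, and $Z_{i+1}$ has density $q'(Y_i,\cdot)$. Both $Z$ and $Y$ are Markov with kernel $q$. Given $Z$, the $Y_i$ are independent with laws $e(Z_i,Z_{i+1};\cdot)$, where
$$e(z,z';dy)=\big((1-\beta)\delta_z+\beta\nu\big)(dy)\,\frac{q'(y,z')}{q(z,z')}\ \ge\ \eta\,\nu(dy)$$
for a fixed $\eta>0$.

*Step 2: markers.* Fix $d\ge2$ as in Proposition 4.2. Call $t$ a *marker* if $U_t>U_s$ whenever $0<|s-t|<d$. Markers are at least $d$ apart. A *gap* is the set of steps $[t,t')$ between consecutive markers. For a large integer $G$, call it *short* if $t'-t\le G$ and *long* otherwise. Let $B_i$ be the event that step $i$ lies in a long gap, and put $r=G+10d$.

On $B_0$, one of the intervals $(-G/2,0)$ and $(0,G/2)$ contains no marker. Starting from its middle, we can make $h=\lfloor G/5d\rfloor$ moves of length less than $d$, each to a larger value of $U$. Hence
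$$\Pr(B_0)\le 2(2d)^h/h!\,.$$
So all gaps are finite almost surely, and $\Pr(B_0)^{1/r}\to0$ as $G\to\infty$.

*Step 3: the process $V$.* Given $(X,U)$, draw $V_t$ with density $a_t$ at each marker $t$, independently. Fill each short gap $[t,t')$ with a bridge, of density
$$\prod_{t\le j<t'}q(V_j,V_{j+1})\Big/Q^{t'-t}(V_t,V_{t'}).$$
At the interior sites of long gaps, draw independently from $\nu$. Put $e_i=e(V_i,V_{i+1};\cdot)$.

For a marker $t$, let $\varphi_t$ be $a_t(V_t)$, multiplied by the bridge density if the gap starting at $t$ is short. Put $\varphi_i=1$ elsewhere. A finite change of $U$ affects the construction only between two unchanged markers, where the conditional density is a finite product of these factors. This gives item 4. The bounds hold because $a_t$, $q$ and all $Q^n$ lie between fixed positive constants.

*Step 4: the weights.* Call the steps in $A$ *active*. Put $W_i^A=1$ for active steps in short gaps.

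Consider a long gap containing active steps. A *hole* is a maximal interval of inactive steps in this gap. From each hole of at least $3d$ steps, delete everything except the $d$ steps next to each active step of the gap that borders the hole. The maximal intervals that remain in the gap are *runs*. Every run and every deleted interval has at least $d$ steps. Every step of a run is within distance $3d$ of an active step of that run.

To a run $[s,s')$ attach these factors:

- the cut $\kappa_s$;
- $q(V_j,V_{j+1})$ for $s\le j<s'$;
- $a_s(V_s)$ if $s$ is not a marker, and $a_{s'}(V_{s'})$ if $s'$ is not a marker.

Assign each factor to the nearest active step of the run, breaking ties to the left. Let $W_i^A$ be the product of the factors assigned to $i$. Their number is bounded in terms of $d$, so $M$ can be chosen independently of $G$. On $B_i$ they are determined by the data within distance $10d$ of $i$, so the weights are local.

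*Step 5: exactness.* Fix $U$, and restrict attention to an interval between two markers that encloses $A$. Take as anchors all its markers and all ends of runs. They are at least $d$ apart. An interval between consecutive anchors is a short gap, a run, or an *idle* interval, that is, a deleted interval or a long gap without active steps.

Multiply the conditional density of $V$ by $\prod_iW_i^A$. The factors that depend on $X$ are one $a_t(V_t)$ per anchor and one $\kappa_s$ per run. By (3), their average over $X$ is a product of factors $Q^{t'-t}(V_t,V_{t'})$, one for each short gap and each idle interval. In the short gaps these cancel the bridge denominators.

We are left with a factor $q$ for every step of a short gap or run, and a factor $Q^{t'-t}$ for every idle interval. This is the joint density of the chain $Z$ at all sites not interior to idle intervals. No active step is idle, so Step 1 gives (5). □

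### 4.3 Removing the weights

The weights differ from $1$ only rarely, but when they do, the difference can be large. I exchange these rare large corrections for more frequent small ones, which fit under the measures $e_i$. The bookkeeping is that of a polymer expansion in statistical mechanics. Random signs discard unwanted terms, as in a Riesz product.

**Proposition 4.5** If $Y$ has a weighted code with
$$\varepsilon:=\Pr(B_0)\le\big(\eta^7\,2^{-22}M^{-9}\big)^r,\tag{6}$$
then $Y\preceq X$.

**Proof** If $\varepsilon=0$, draw the outputs independently from the $e_i$. Assume $\varepsilon>0$.

*Step 1: expansion in centers.* At the first element $c$ of $A$, write $W^A_c=1+(W^A_c-1)$. In the first term continue with the next element of $A$. In the second continue with the first element that is $\ge c+5r$. This yields
$$\prod_{i\in A}W^A_i=\sum_C\prod_{c\in C}w_c,\qquad w_c=(W_c^A-1)\prod_{i\in A\cap(c,c+5r)}W_i^A .$$
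The sum is over all sets $C\subseteq A$ of *centers* at least $5r$ apart, including the empty set. The factor $w_c$ vanishes outside $B_c$. It depends on $A$ and $U$ only in $[c-r,c+6r)$.

*Step 2: turning rarity into smallness.* For every $c\in\mathbb Z$, let $\hat U_c$ be a fresh independent sample of the block $U_{[c-r,c+r]}$ conditioned on $B_c$. Let $U^C$ be $U$ with its block at each $c\in C$ overwritten by $\hat U_c$. The blocks are disjoint, so $U^C$ has the law of $U$ conditioned on $\bigcap_{c\in C}B_c$, an event of probability $\varepsilon^{|C|}$.

We keep the process $V$ drawn from the original $U$, and compensate by the density in item 4. Since centers are $5r$ apart, this density is $\prod_{c\in C}\lambda_c$, where
$$\lambda_c=\prod_{|i-c|\le2r}\frac{\varphi_i(X,U^{\{c\}},V)}{\varphi_i(X,U,V)}\le M^{2r}.$$
Thus (5) becomes
$$\mathbb E\prod_{i\in A}f_i(Y_i)=\mathbb E\Big[\prod_{i\in A}e_i(f_i)\ \sum_C\prod_{c\in C}\varepsilon\,\lambda_c\,w_c(X,U^C,V)\Big].\tag{7}$$
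Apart from its own block, $w_c$ can see only the block of the next center $c'$, and only if $c'<c+7r$.

*Step 3: tiles.* A *key* is a triple $(c,c',O)$ with $5r\le c'-c<7r$ and $O\subseteq[c'-r,c+6r)$. A *tile* $T$ consists of the following:

- a center $c$;
- optionally, a right key $(c,c',O)$;
- an interval $I_T$, which is $[c-r,c'-r)$ if there is a right key and $[c-r,c+6r)$ otherwise;
- a set $A_T\subseteq I_T$ containing $c$;
- optionally, a left key $(c'',c,O')$, which must satisfy $O'=A_T\cap[c-r,c''+6r)$.

We have $5r\le|I_T|\le7r$. Up to translation there are $N\le2^{15r}$ tiles, since there are at most $2^{4r}$ choices on each side and $2^{7r}$ for $A_T$.

Define $g_T=\varepsilon\lambda_cw_c$. If there is no right key, $w_c$ is evaluated with the set $A_T$ and the noise $U^{\{c\}}$. Otherwise it is evaluated with $A_T\cup O$ and $U^{\{c,c'\}}$. This definition makes no reference to $A$, and $|g_T|\le\varepsilon M^{9r}$.

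Give every key an independent fair sign. Let $s_T$ be the product of the signs of the keys of $T$. Call a family of tiles *admissible* if their intervals are disjoint and $A\cap I_T=A_T$ for each of them. For such a family, the average of $\prod s_T$ is $1$ if every key that occurs does so twice, and $0$ otherwise.

The admissible families in which all keys are matched correspond bijectively to the sets $C$ of Step 1. Indeed, disjointness puts their centers at least $5r$ apart. A tile with a right key abuts its partner, which is therefore the next tile. The partner's left-key condition forces $O=A\cap[c'-r,c+6r)$. After a tile without a right key, the next center is at least $7r$ away. So the centers determine the family, and every $C$ gives one. Consequently,
$$\mathbb E_{\rm signs}\sum_{\mathcal T\text{ admissible}}\ \prod_{T\in\mathcal T}g_Ts_T=\sum_C\prod_{c\in C}\varepsilon\,\lambda_c\,w_c(X,U^C,V).\tag{8}$$

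*Step 4: the observer.* Label the sites independently. A label is "body" with probability $1/2$, and otherwise names one of the $N$ tile shapes uniformly. A tile $T$ is *placed* if the first site of $I_T$ names its shape and all its other sites say "body". This has probability $p_T=2^{-|I_T|}/N\ge2^{-22r}$. Distinct placed tiles are disjoint, and disjoint tiles are placed independently.

Outside placed tiles, draw the output at $i$ from $e_i$. On a placed tile, draw the outputs jointly from
$$\bigotimes_{j\in I_T}e_j\ +\ \frac{g_Ts_T}{p_T}\ \bigotimes_{j\in A_T}(e_j-\gamma)\otimes\bigotimes_{j\in I_T\setminus A_T}\gamma .\tag{9}$$
All these draws are conditionally independent. The measure (9) has mass $1$, because $A_T\ne\emptyset$. It is nonnegative by (6), because $\gamma\le e_j/\eta$ and $|e_j-\gamma|\le e_j/\eta$. Each output depends on a bounded window of $X$ and of i.i.d. noise. So we have defined an observation $Y'$ of $X$.

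Integrate $\prod_{j\in A\cap I_T}f_j$ against (9), with centered $f_j$. The second summand contributes only if $A\cap I_T=A_T$. The conditional expectation of $\prod_{i\in A}f_i(Y'_i)$ is therefore
$$\prod_{i\in A}e_i(f_i)\prod_{\substack{T\text{ placed}\\ A\cap I_T=A_T}}\Big(1+\frac{g_Ts_T}{p_T}\Big).$$
Averaging the second product over the labels gives $\sum_{\mathcal T\text{ admissible}}\prod g_Ts_T$. By (8) and (7), $Y'$ has the same moments as $Y$, and hence the same law. □

Propositions 4.4 and 4.5 prove Theorem 3.4 for targets (M).

### 4.4 Targets with hidden states

The hidden matrix $H$ of a noisy generator may have eigenvalues that its output does not show. The source need not possess these.

**Proof of Proposition 4.4 for targets (F)** Let $F$ be the set of hidden states and $\nu$ the stationary law of $H$. Regard matrices as kernels on $(F,\nu)$. Let $\gamma$ be uniform on the alphabet $\Sigma$. For small $\eta>0$, the matrices
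$$\hat\tau_a=\frac{\tau_a-\eta H/|\Sigma|}{1-\eta}$$
sum to $H$ and satisfy $c_0H\le\hat\tau_a\le H$ for some $c_0>0$. If $(v_i)$ is their output, then $Y$ is obtained by drawing independently from $e_i=(1-\eta)\delta_{v_i}+\eta\gamma$.

Let $\mathcal W$ be the span of the rows $\nu\tau_u$. Let $\mathcal N$ consist of those rows in $\mathcal W$ that annihilate all columns $\tau_u\mathbf 1$. Both spaces are invariant under $\tau_a$, $H$ and $\hat\tau_a$. The minimal representation is $\mathcal W/\mathcal N$, and $Q$ is the action of $H$ on it.

Split the row space as $\mathcal N\oplus\mathcal V\oplus\mathcal C$, with $\mathcal N\oplus\mathcal V=\mathcal W$, $\nu\in\mathcal V$ and $\mathcal C\mathbf 1=0$. Let $\Gamma$ be the projection onto $\mathcal V$, and put
$$\tilde Q=\Gamma H\Gamma,\qquad\Delta_n=\tilde Q^n-H^n .$$
Then $\nu\tilde Q=\nu$, $\tilde Q\mathbf 1=\mathbf 1$ and $\tilde Q^n=\Gamma H^n\Gamma\to\Pi$. The matrices $\Delta_n$ tend to zero and map $\mathcal W$ into $\mathcal N$. Since $\tilde Q$ is similar to $Q\oplus0$, it is a delayed compression of $P$. Apply Proposition 4.2 to $\tilde Q$.

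Use the same markers and runs as before, with $V_i=(Z_i,v_i)$. Draw $Z_t$ from $a_t$ at markers and from $\nu$ elsewhere. In long gaps draw the symbols $v_i$ uniformly. In a short gap of length $n$ with end states $z,z'$, draw the word $u$ with probability
$$\frac{\hat\tau_u(z,z')+\hat p(u)\Delta_n(z,z')}{\tilde Q^n(z,z')},\qquad\hat p(u)=\nu\hat\tau_u\mathbf 1.\tag{10}$$

These numbers sum to $1$. To see that they are positive, choose $k'$ with $H^{k'}>0$. If $|u|\geq 2k'$, the products of the first $k'$ and of the last $k'$ factors of $\hat\tau_u$ have entries between fixed positive constants. Hence all entries of $\hat\tau_u$ are comparable with $\hat p(u)$, uniformly in $u$. Also $\hat p(u)\ge c_0^n$. If $d$ is chosen large enough, (10) therefore lies in $[c_1^n,1]$ for all $n\ge d$ and a fixed $c_1>0$. This gives item 4 of Definition 4.3, with $|\Sigma|^n$ times (10) in place of the bridge density.

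Define the weights as before, using $a_s(Z_s)$ at new anchors and replacing each factor $q$ by $|\Sigma|\hat\tau_{v_j}(Z_j,Z_{j+1})$. Average over $X$ by (3), and sum over the hidden states and over the symbols in idle intervals. The weighted probability of given words on the short gaps and runs is then $\nu(\cdots)\mathbf 1$, where the product has these factors:

- $\hat\tau_u+\hat p(u)\Delta_n$ for a short gap;
- $\hat\tau_u$ for a run;
- $H^n+\Delta_n$ for an idle interval.

Every term containing some $\Delta_n$ vanishes. Reading from the left, the row stays in $\mathcal W$ until the first such factor, and stays in $\mathcal N$ afterwards. What remains is the correct probability under $(\hat\tau_a)$. This proves (5). □

Together with Proposition 4.5, this completes the proof of Theorem 3.4.

## 5 Consequences for behavior models

### 5.1 Phase generators

A *probabilistic generator* in the sense of [9] is a finite, strongly connected, edge-labelled graph with transition probabilities, which I take to be positive on all its edges. Probabilistic phase generators are examples. Let $Q$ be the transition matrix of its states. The generator is *realized* in $X$ if its stationary sequence of edges is an observation of $X$. The observer then reports both the states and the symbols. The graph need not be complete, and no noise on the symbols is assumed.

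**Theorem 5.1** Let $X$ be a regular chain. A probabilistic generator is realized in $X$ if and only if it has a self-loop and $Q$ fits into $P$.

**Proof** Suppose it is realized. The "only if" proof of Theorem 3.4 did not use positivity of $q$, so $Q$ fits into $P$. The law of any finite stretch of $X$ is equivalent to a product measure. If there were no self-loop, the same rule applied to an i.i.d. sequence would give states that never repeat at adjacent times. This contradicts (R).

For the converse, consider irreducible matrices $A=RS$ and $B=SR$ with $R,S\ge0$ and spectral radius $1$. They have the same nonzero Jordan blocks. Rescaling by the positive right eigenvectors $v$ of $A$ and $Sv$ of $B$ makes all four matrices stochastic. Run a chain that alternates between $R$ and $S$. Given the states of one kind, those of the other kind are independent, each depending on its two neighbors. So the two chains are observations of each other.

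It suffices to reach a positive matrix from $Q$ by such moves. Theorem 3.4 and Proposition 3.5 then realize the positive chain, hence the state chain, and edges can be drawn between consecutive states. The reduction to a positive matrix goes back to Kim and Roush (see [3]); here is a proof. Throughout, $\xi>0$ is small and $E_{ij}$ is a matrix unit.

Let $o$ have a self-loop, and suppose its row is not positive. Some successor $j$ of $o$ has a successor that $o$ lacks. Let $\mathbf e_o$ be the unit column, and factor
$$A=\big(A-\xi E_{oo}\ \ \ \xi\mathbf e_o\big)\binom{I}{\mathbf e_o^{\mathsf T}}.$$
Exchanging the factors creates a state $o'$ with the same row as $o$, whose column is supported on $\{o,o'\}$. Call the new matrix $A$ again. Its column $j$ is positive at $o$ and $o'$. So $A'=A(I-\xi E_{o'j})$ is nonnegative with the same support. Passing from $A=A'(I+\xi E_{o'j})$ to $(I+\xi E_{o'j})A'$ gives $o'$ all successors of $j$. Thus $o'$ has a self-loop and fewer zeros in its row than $o$ had. Repetition yields a positive row.

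If row $i$ is positive and $j\neq i$, then $A'=(I-\xi E_{ij})A$ is nonnegative with the same support. Passing to $A'(I+\xi E_{ij})$ adds a multiple of column $i$ to column $j$. Doing so for all $j$ makes the row of every predecessor of $i$ positive. By irreducibility, repetition makes all rows positive. □

For example, a sampled reversible diffusion on a closed manifold has only positive eigenvalues. It never realizes a generator with matrix $\left(\begin{smallmatrix}1-p&p\\1&0\end{smallmatrix}\right)$, $0<p<1$. It realizes every two-state generator whose second eigenvalue is one of its own, whatever the stationary probabilities of the two states.

### 5.2 Dispensing with the observer's noise

On a continuous phase space, the agent can supply the noise itself.

**Theorem 5.2** Let $X$ be regular with atomless stationary law. Let $Y$ be the edge sequence of a probabilistic generator, or the output of a noisy generator. If $Y\preceq X$, then $Y$ has the law of $\big(g(X_{i-r},\dots,X_{i+r})\big)_i$ for some $r$ and measurable $g$. In other words, $Y$ is the itinerary of a finite partition of $E^{2r+1}$.

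**Proof** I use a version of the Dvoretzky–Wald–Wolfowitz theorem [6] with a parameter. Let $f:\Omega\to\mathbb R^n$ be bounded and measurable on a set $\Omega\subseteq E\times E$, and let $(\psi_s)$ be a finite measurable partition of unity on $\Omega$. Then $\Omega$ has a measurable partition $(\Omega_s)$ with
$$\int f1_{\Omega_s}\,d\mu(x)=\int f\psi_s1_\Omega\,d\mu(x)\quad\text{for all }s\text{ and almost all }x'.\tag{11}$$

Lindenstrauss's argument [13] proves this. The partitions of unity with these integrals form a weak* compact convex set. Take an extreme point, and suppose that two of its members exceed $\delta>0$ on a set $\Omega'$ of positive measure. Since $\mu$ is atomless, there are $n+1$ disjoint subsets of $E$ that each meet the section of $\Omega'$ at $x'$ in positive measure, for a non-null set of $x'$. For these $x'$, choose measurably a unit coefficient vector such that the corresponding combination of the $n+1$ pieces integrates $f$ to zero. Transferring $\pm\delta$ times this combination between the two members contradicts extremality. So the extreme point consists of indicators.

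Now $Q$ fits into $P$. Let $P$ act on densities from the right. Let $\mathcal D$ be the real form of the sum of its generalized eigenspaces for the nonzero eigenvalues of $Q$. This is a finite-dimensional space of bounded functions containing the constants, and $Q$ fits into $P|_{\mathcal D}$.

Choose kernels $N_1,\dots,N_h$ of the form $b(x)v(x')$, with $v\in\mathcal D$, whose actions span all linear maps of $\mathcal D$. For small $\xi$, the kernels
$$\tau_{j,\pm}=(P\pm\xi N_j)/2h$$
are positive, sum to $P$, and preserve $\mathcal D$. They define a process $X'$ on $2h$ symbols. Its representation on $\mathcal D$ is minimal, because the $\tau_{j,\pm}$ span all linear maps. So $X'$ is a source (F) with operator $P|_{\mathcal D}$. By Theorem 3.4 and Proposition 3.5, $Y\preceq X'$. For edge sequences we also use the reduction in Theorem 5.1, which applies to any source.

Apply (11) with $\psi_s=\tau_s/P$, and with $f$ listing the functions $v(x)P(x,x')$ for a basis of $\mathcal D$. Then use (11) repeatedly to halve each piece. This gives a symbol $s(x,x')$ and the binary digits of a number $u(x,x')\in[0,1]$. For $v\in\mathcal D$ and dyadic intervals $I$,
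$$\int v(x)P(x,x')\,1\{s(x,x')=s,\ u(x,x')\in I\}\,d\mu(x)=|I|\,(v\tau_s)(x').$$
Iterate this identity, starting from the constant density. It shows that the sequence $(s,u)(X_i,X_{i+1})$ has the law of $X'$ together with independent uniform noise. Composing with the observer for $Y\preceq X'$ gives $g$. □

### 5.3 Reversible systems

**Theorem 5.3** Let $X$ and $Y$ be regular reversible chains. Then $Y\preceq X$ if and only if every nonzero eigenvalue of $Q$ is an eigenvalue of $P$ of at least the same multiplicity. The two chains have the same observations if and only if their nonzero eigenvalues agree, with multiplicities.

**Proof** The first statement combines Theorem 3.4 and Proposition 3.5. The second follows because $\preceq$ is reflexive and transitive. □

Consider Brownian motions on closed connected manifolds, sampled at a common time step. They have the same observations exactly when the manifolds are isospectral. This covers all observations, whether Markov or not. Milnor's non-isometric tori [14] are an instance.

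For the example in the introduction, the Laplace eigenvalues of $S^2$ are $j(j+1)$, with multiplicity $2j+1$. On $(\mathbb R/2\pi\mathbb Z)^n$, the multiplicity of an integer is its number of representations as a sum of $n$ squares. For $j\geq1$, the number $j(j+1)$ has an odd divisor $\ge j$. Jacobi's four-square formula therefore gives at least $8j\ge2j+1$ representations for $n=4$. For $n=3$, the eigenvalue $12\cdot13=4\cdot39$ is missing, because $39\equiv7\pmod 8$.

## 6 Conclusion

For the sources and targets of Definition 3.2, I have characterized exact observation through a bounded window by one linear identity. This gives a precise answer to the demand that behavior models be independent of the observables. For a regular agent, an exact generator is constrained by its nonzero Jordan blocks and by the need for a self-loop. Subject to these two conditions, its graph, its probabilities and its labels can be chosen freely. An exact fit therefore certifies spectral facts about the agent. Any further reading of the model must rest on a reason for preferring its observables.

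The results have limits. I give no efficient bound on the window, and the observers need not resemble a geometrically natural partition. Mutual observability does not assert an invertible code. The observer's noise has been removed only in the setting of Theorem 5.2. Finally, if only a projection of a continuous system can be recorded, the criterion for the full system remains necessary. Sufficiency has been proved only when the recorded process is itself a source, and then in terms of its own operator.

## References

[1] J. Aaronson, D. Gilat, M. Keane, and V. de Valk. An algebraic construction of a class of one-dependent processes. *Annals of Probability*, 17:128–143, 1989.

[2] B. Bilich, K.A. Brix, C. Bruce, and A. Dor-On. Conjugacy for mixing subshifts of finite type is decidable. arXiv:2612.45226.

[3] M. Boyle, K.H. Kim, and F.W. Roush. Path methods for strong shift equivalence of positive matrices. *Acta Applicandae Mathematicae*, 126:65–115, 2013.

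[4] M. Boyle and K. Petersen. Hidden Markov processes in the context of symbolic dynamics. arXiv:0907.1858.

[5] R.M. Burton, M. Goulet, and R. Meester. On 1-dependent processes and $k$-block factors. *Annals of Probability*, 21:2157–2168, 1993.

[6] A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1:59–74, 1951.

[7] N.A. Friedman and D.S. Ornstein. On isomorphism of weak Bernoulli transformations. *Advances in Mathematics*, 5:365–394, 1970.

[8] A.E. Holroyd and T.M. Liggett. Finitely dependent coloring. *Forum of Mathematics, Pi*, 4:e9, 2016. arXiv:1403.2448.

[9] H. Jaeger. Identification of behaviors in an agent's phase space. GMD, St. Augustin, 1995.

[10] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12:1371–1398, 2000.

[11] M. Keane and M. Smorodinsky. Finitary isomorphisms of irreducible Markov shifts. *Israel Journal of Mathematics*, 34:281–286, 1979.

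[12] B. Kitchens. An invariant for continuous factors of Markov shifts. *Proceedings of the AMS*, 83:825–828, 1981.

[13] J. Lindenstrauss. A short proof of Liapounoff's convexity theorem. *Journal of Mathematics and Mechanics*, 15:971–972, 1966.

[14] J. Milnor. Eigenvalues of the Laplace operator on certain manifolds. *Proceedings of the National Academy of Sciences of the USA*, 51:542, 1964.

[15] J.-H. Prinz et al. Markov models of molecular kinetics: Generation and validation. *Journal of Chemical Physics*, 134:174105, 2011.

[16] L.C.G. Rogers and J.W. Pitman. Markov functions. *Annals of Probability*, 9:573–582, 1981.

[17] Ya.G. Sinai. On a weak isomorphism of transformations with invariant measure. *Matematicheskii Sbornik*, 63:23–42, 1964.

[18] Y. Spinka. Finitely dependent processes are finitary. *Annals of Probability*, 48:2088–2117, 2020.

[19] R.F. Williams. Classification of subshifts of finite type. *Annals of Mathematics*, 98:120–153, 1973.
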